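\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lammin}{\lambda_{\min}}

\title{The Price of the Certificate Lock: Sharp Iteration Bounds for
Certificate-Coupled DCA on the Trust-Region Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen's certificate-coupled difference-of-convex algorithm for the
trust-region subproblem acts on negative curvature only after the stationarity
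residual falls below a lock threshold of order $\delta^2$, where $\delta$ is the
spectral tolerance. Its known bounds are $O(\delta^{-3})$ DCA steps under a
geometric tolerance schedule and $O(\delta^{-4})$ in a single stage. We prove
that both are attained. For normalized data in dimension $n\ge2$, fixed
algorithmic parameters, and a worst-case starting point, the counts are
$\Theta(\min\{n\delta^{-2},\delta^{-3}\})$ and
$\Theta(\min\{n\delta^{-2},\delta^{-4}\})$. An explicit diagonal instance of
dimension $\lceil3/\delta\rceil$ forces more than $24\delta^{-3}$ steps from the
origin, whatever the positive step sizes, the correction rule, and the schedule
of tolerances in $(0,1]$. More generally, a threshold of order $\delta^\omega$,
$\omega\ge1$, forces $\Omega(\delta^{1-2\omega})$ DCA steps. For $\omega>1$ this
remains true when DCA is replaced by exact Krylov minimization. We also find
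the exact worst-case decrease available from negative curvature at a boundary
point. The resulting correction permits a linear threshold and gives the same
certificate in $\Theta(\delta^{-1})$ DCA steps under a geometric schedule. All
results assume exact arithmetic. The lower bounds hold for every Lanczos start,
and the upper bounds hold with the success probability of the original method.
\end{abstract}

\noindent\textbf{Key words.} difference-of-convex algorithm, trust-region
subproblem, worst-case complexity, lower bound, negative curvature

\smallskip
\noindent\textbf{MSC codes.} 90C20, 90C26, 90C60, 65K05

\section{Introduction}

The trust-region subproblem (TRS) asks for the minimum of a quadratic function,
not necessarily convex, on a Euclidean ball. The difference-of-convex algorithm
(DCA) of Pham Dinh and Le Thi \cite{PL} treats it by projected gradient steps and
restarts when a spectral test rejects the limit point. Nguyen \cite{N} recently
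turned this idea into a finite method, the certificate-coupled DCA (CC-DCA).
Once the stationarity residual is below a threshold, the iterate enters a
\emph{Certificate Lock}. A randomized Lanczos process then either finds negative
curvature and triggers a correction, or certifies approximate global optimality.

At spectral tolerance $\delta$, the analysis in \cite{N} allows $O(\delta^{-4})$
DCA steps in one stage and $O(\delta^{-3})$ under progressive refinement. These
bounds come from a general descent argument, and they are much larger than the
familiar rates of first-order methods on quadratics. It is natural to suspect
that the analysis is loose.

We show that both exponents are exact. There are instances on which the residual
stays above a multiple of the square of the remaining negative curvature. On
them, every lock is entered after the curvature has become too weak to trigger a
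correction, so no Lanczos direction ever reaches the primal iterate.

\paragraph{Contributions}
In the following statements the radius is one, the Hessian and the linear term
have norm at most one, all tolerances are at most one, and the remaining
parameters of the method are fixed. Upper bounds hold on the event that the
Lanczos estimates succeed.

First, we give an explicit instance on which CC-DCA, started at the origin,
takes more than $24\delta^{-3}$ steps for every $\delta\in[3/n,1]$
(Theorem~\ref{thm:progressive}). A second family gives more than $4\delta^{-4}$
steps in a single stage (Theorem~\ref{thm:uniform}). Both bounds hold for every
method that keeps the same lock and, between corrections, moves by nonnegative
combinations of past iterates and negative gradients. In particular, they cannot
be avoided by better calibration of the positive DC parameter, a direction
suggested in \cite{N}.

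Second, we determine the cost of other thresholds. A threshold
$\gamma\delta^\omega$ with $\omega\ge1$ forces $\Omega(\delta^{1-2\omega})$ DCA
steps (Theorem~\ref{thm:omega}). For $\omega>1$, the same bound holds when every
step minimizes the objective over the whole Krylov subspace generated so far
(Theorem~\ref{thm:krylov}).

Third, we determine how far the escape theorem of \cite{N} can be improved. For
curvature $-\kappa$, that theorem requires a residual of order $\kappa^2$ and
gives a decrease of order $\kappa^3$. Both orders are optimal in a class of
\emph{blind} rules that contains the original one
(Proposition~\ref{prop:blind}). Among all rules, the best guaranteed decrease at
a boundary point is exactly
\[
  \frac{\kappa^2}{2(\kappa+\|b\|)},
\]
where $b$ is the linear term, and no residual condition is needed
(Theorem~\ref{thm:planar}). The resulting method attains
$O(\delta^{1-2\omega})$ steps for all $\omega\ge1$ and $\gamma\le1/4$.

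Finally, we show that CC-DCA takes $O((\nu+1)\delta^{-2})$ steps when the Hessian
has $\nu$ distinct negative eigenvalues. With the lower bounds, this gives the
exact worst-case order jointly in $n$ and $\delta$ (Theorem~\ref{thm:main}).

\subsection{Relation to prior work}

The method, its certificates, and the dimension-free upper bounds are due to
Nguyen \cite{N}. For general nonconvex functions, order $\tau^{-2}$ steps are
known to be necessary to reach residual $\tau$, both for steepest descent
\cite{CGT} and for DCA \cite{AKZ,GT}. Hamaguchi, Marumo, and Takeda \cite{HMT}
prove oracle lower bounds of this order with quadratic objectives over specially
constructed convex sets. Those examples are not instances of the TRS. A lower
bound for progressive CC-DCA must also withstand the spectral tests of all
earlier stages.

For the TRS, Beck and Vaisbourd \cite{BV} study first-order conic methods, which
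suggested our class of conic steps. They prove that projected gradient from the
origin converges globally in the easy case. Local rates are given in \cite{JL}.
Randomized eigenvalue and Krylov methods reach objective accuracy $\delta$ in
$O(\delta^{-1/2})$ matrix-vector products, up to logarithms \cite{HK,CD}. Our
lower bounds concern methods with a lock and do not conflict with those results.
Slow convergence and worst-case residuals of Krylov eigensolvers were studied in
\cite{Scott,Kuc}. The point of Theorem~\ref{thm:krylov} is that it controls the
residual and the remaining curvature together at every tolerance.

Corrections from nonglobal stationary points go back to \cite{PL,LPR}, and an
inexact version for cubic regularization appears in \cite{CDL}. Minimization over
a plane is classical \cite{BSS}. A two-dimensional correction is also used,
without a decrease estimate, in a baseline experiment of \cite{N}. Our
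contribution here is the sharp estimate. Lucidi, Palagi, and Roma \cite{LPR}
bound the number of stationary values linearly in $\nu$.
Lemma~\ref{lem:values} extends this to nearly stationary points, in the spirit of
Yomdin's quantitative Sard theorem \cite{Y}.

\section{Problem Setup and Locked Methods}

We consider
\begin{equation}
  q^\star:=\min_{x\in\Ball}q(x),\qquad
  q(x):=\tfrac12x^\top Ax+b^\top x,\qquad
  \Ball:=\{x\in\R^n:\|x\|\le1\},
\end{equation}
where $A=A^\top$, $\|A\|_2\le1$, and $\|b\|\le1$. A problem with radius $r$,
$\|A\|_2\le M$, and $\|b\|\le Mr$ takes this form after
$(A,b,x,\delta,\rho)$ is replaced by $(A/M,b/(Mr),x/r,\delta/M,\rho/M)$. The
method of \cite{N} is invariant under this scaling.

As in \cite{N}, let $g(x):=Ax+b$. Set $\lambda(x):=0$ if $\|x\|<1$ and
$\lambda(x):=\max\{0,-x^\top g(x)\}$ if $\|x\|=1$. The residual and the
\emph{curvature deficit} are
\[
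  e(x):=g(x)+\lambda(x)x,\qquad S(x):=\|e(x)\|,\qquad
  \eta(x):=-\lammin(A)-\lambda(x).
\]
A \emph{DCA step} with parameter $\rho>0$ maps $x$ to $P_\Ball(x-g(x)/\rho)$.

\subsection{The certificate-coupled method}

CC-DCA has parameters $\rho_{\min}>0$, $\beta,p\in(0,1)$, and
$\delta_0\in(0,1]$. With $\bar L:=2+\|b\|$, stage $m$ uses
\begin{equation}\label{eq:constants}
  \delta_m=\delta_0\beta^m,\qquad
  \tau_m=\frac{\delta_m^2}{384\bar L},\qquad
  \Delta_m=\frac{\delta_m^3}{16384\bar L^2}.
\end{equation}
While $S(x)>\tau_m$, the method takes DCA steps with a parameter
$\rho_m\ge\rho_{\min}$. When $S(x)\le\tau_m$, it searches a random Krylov
subspace of prescribed depth for a unit Ritz vector $v$ with
\begin{equation}\label{eq:red}
  v^\top Av+\lambda(x)\le-\tfrac34\delta_m.
\end{equation}
If one is found, a correction lowers $q$ by at least $\Delta_m$
\cite[Theorem~3.3]{N} and the stage continues. Otherwise the stage ends with
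output $x_m=x$.

Put $\Gamma:=(1+\max\{1,\rho_{\min}\})^2/\rho_{\min}$. We use the following
results from \cite[Sections~2 and 4--7]{N}. They hold on an event $\mathcal E$ of
probability at least $1-p$ that concerns only the Lanczos process.
\begin{enumerate}[label=(F\arabic*)]
\item Each DCA step $x\mapsto z$ satisfies $q(x)-q(z)\ge S(z)^2/(2\Gamma)$ and
$S(z)\le2\Gamma$.
\item Each output satisfies $S(x_m)\le\delta_m$, $\eta(x_m)<\delta_m$, and
$q(x_m)-q^\star\le4\delta_m$. Hence the initial gap $\mathcal B_m$ of stage
$m\ge1$ is at most $4\delta_m/\beta$. Trivially, $\mathcal B_0\le3$.
\item Call a DCA step of stage $m$ \emph{far} if $S(z)>\tau_m$. The stage has at
most $2\Gamma\mathcal B_m/\tau_m^2$ far steps,
$N_{E,m}\le\mathcal B_m/\Delta_m$ corrections, and at most $N_{E,m}+1$ other DCA
steps.
\end{enumerate}
These facts depend on the threshold and the correction only through two
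properties: $0<\tau_m\le\delta_m$, and every correction lowers $q$ by at least
$\Delta_m>0$. With \eqref{eq:constants}, they give $O(\delta_0^{-4})$ DCA steps in
stage $0$ and $O(\delta_m^{-3})$ in stage $m\ge1$.

\subsection{Locked methods}

\begin{definition}[Locked method]
Let $\omega\ge1$ and $\gamma>0$. An \emph{$(\omega,\gamma)$-locked method} runs
stages with tolerances $1\ge\delta_0\ge\delta_1\ge\cdots>0$ and moves a feasible
iterate by primal steps and corrections, subject to two rules.
\begin{enumerate}
\item Stage $m$ may end only at a point with $S(x)\le\gamma\delta_m^\omega$.
\item A correction in stage $m$ may be made only at a point with
$S(x)\le\gamma\delta_m^\omega$ and $\eta(x)\ge3\delta_m/4$.
\end{enumerate}
We write $N(\delta)$ for the number of primal steps taken up to the end of the
first stage with $\delta_m\le\delta$, and $N(\delta)=\infty$ if no such stage
ends.
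\end{definition}

Condition \eqref{eq:red} implies $\eta(x)\ge3\delta_m/4$. Thus CC-DCA is
$(2,1/768)$-locked for every Lanczos start. The definition places no restriction
on the correction, which could even jump to a global minimizer.

Given iterates $x^0,\dots,x^k$, a primal step is \emph{conic} if $x^{k+1}$ is a
feasible nonnegative combination of the vectors $x^i$ and $-g(x^i)$, $i\le k$.
DCA steps with arbitrary positive parameters are conic, and so are conditional
gradient steps. A step is \emph{Krylov-optimal} if $x^{k+1}$ minimizes $q$ over
the intersection of $\Ball$ with the span of those vectors, as in the Lanczos
trust-region method \cite{GLRT}.

\begin{lemma}[Reduction to uncorrected sequences]\label{lem:reduction}
Consider an $(\omega,\gamma)$-locked method started at $x^0$. Suppose that every
sequence $x^0,x^1,\dots$ produced by its primal steps alone satisfies:
\begin{enumerate}[label=\textup{(\roman*)}]
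\item if $\delta<\delta'\le\delta_0$ and $S(x^k)\le\gamma(\delta')^\omega$, then
$\eta(x^k)<3\delta'/4$;
\item if $S(x^k)\le\gamma\delta^\omega$, then $k>N_0$.
\end{enumerate}
Then $N(\delta)>N_0$.
\end{lemma}

\begin{proof}
Suppose that $k\le N_0$ primal steps and no correction have been made. By (i), a
stage with $\delta_m>\delta$ cannot make a correction at $x^k$. By (ii), a stage
with $\delta_m\le\delta$ can neither make a correction nor end there. The claim
follows by induction on $k$.
\end{proof}

\section{Slow Convergence on a Spectral Ladder}

Let $n\ge2$, $1\ge s_1>\dots>s_n\ge0$, and $\zeta\ge0$. The associated
\emph{ladder} is the instance
\begin{equation}
  a_i:=2^{-s_i},\qquad u_i:=2^{1-i^2},\qquad
  A:=-\diag(a_1,\dots,a_n),\qquad b:=-\zeta u.
\end{equation}
Write $d_i:=s_i-s_{i+1}$ for $i<n$. Given $\chi\ge1$, put $K:=2^{1+2\chi}\ge8$.
The ladder is \emph{$\chi$-regular} if
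\begin{equation}\label{eq:regular}
  0\le\frac{d_{i-1}-d_i}{d_{i-1}+d_i}\le\frac{\chi}{i}\quad(1<i<n),
  \qquad
  \zeta\Bigl(\sum_{i<n}\frac{u_i^2}{d_i^2}\Bigr)^{1/2}\le\frac1{40K}.
\end{equation}
In particular, the spacings $d_i$ of a regular ladder are nonincreasing.

\subsection{A residual bound on a cone of polynomials}

Let $\Ccal_k$ be the convex cone of vectors $(u_iP(a_i))_{i=1}^n$, where $P$ is a
polynomial of degree at most $k$ with nonnegative coefficients. If $x$
corresponds to $P(a)$, then $-g(x)$ corresponds to $aP(a)+\zeta$. Hence $k$ conic
steps from $x^0=0$, or from $x^0=u/\|u\|$, lead to a point of $\Ccal_k$.

Two observations will keep the relevant iterates on the sphere. Points of
$\Ccal_k$ have nonnegative entries, so
\begin{equation}\label{eq:interior}
  \zeta>0,\quad x\in\Ccal_k,\quad\|x\|<1
  \quad\Longrightarrow\quad S(x)\ge\zeta\|u\|>\zeta.
\end{equation}
If instead $\zeta=0$, a DCA step maps the unit sphere to itself. There
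$\lambda(x)=\sum_ia_ix_i^2\ge a_1$, and $1-2^{-s}\le s$ gives
\begin{equation}\label{eq:spread}
  \zeta=0,\quad\|x\|=1\quad\Longrightarrow\quad\eta(x)\le s_1.
\end{equation}

\begin{lemma}[Small residual forces small deficit and large degree]
\label{lem:ladder}
On a $\chi$-regular ladder, let $x\in\Ccal_k$, $\|x\|=1$, and $1\le\ell<n$. If
$S(x)<d_\ell/(8K)$, then
\[
  \eta(x)\le s_\ell\qquad\text{and}\qquad k>\frac{2\ell}{d_\ell}.
\]
\end{lemma}

\begin{proof}
Write $x_i=u_iP(a_i)$. We first show that $x$ cannot concentrate on one
coordinate other than the last. For $1<i<n$, let $\theta:=d_i/(d_{i-1}+d_i)$, so
that $a_i=a_{i-1}^\theta a_{i+1}^{1-\theta}$. The coefficients of $P$ are
nonnegative, so H\"older's inequality gives
\[
  P(a_i)\le P(a_{i-1})^\theta P(a_{i+1})^{1-\theta}.
\]
By the definition of $u$ and the first condition in \eqref{eq:regular},
\[
  u_i=2^{1+2i(1-2\theta)}u_{i-1}^\theta u_{i+1}^{1-\theta}
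  \le Ku_{i-1}^\theta u_{i+1}^{1-\theta}.
\]
Also, $x_1=P(a_1)\le P(a_2)=8x_2$. With the convention $x_0=0$, we obtain
\begin{equation}\label{eq:neighbor}
  x_i\le K\max\{x_{i-1},x_{i+1}\}\qquad(1\le i<n).
\end{equation}

Next, let $\lambda=\lambda(x)$ and $e=e(x)$, so that
$e_i=(\lambda-a_i)x_i-\zeta u_i$. Choose $j$ with $a_j$ nearest to $\lambda$.
Since $a_i\ge1/2$,
\[
  a_{i+1}-a_i=a_i(2^{d_i}-1)\ge\tfrac12d_i\ln2\ge d_i/3.
\]
Therefore $\lambda-a_i\ge d_i/6$ for $i<j$, and $a_i-\lambda\ge d_j/6$ for $i>j$.
In the second case the two terms of $e_i$ have the same sign. Hence
\begin{equation}\label{eq:coordinates}
  x_i\le\frac{6(|e_i|+\zeta u_i)}{d_i}\quad(i<j),\qquad
  x_i\le\frac{6|e_i|}{d_j}\quad(i>j).
\end{equation}

Suppose that $j\le\ell$, and let $x'$ be $x$ with its $j$th entry deleted. All
denominators in \eqref{eq:coordinates} are at least $d_\ell$. The triangle
inequality and \eqref{eq:regular} yield
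\begin{equation}\label{eq:mass}
  \|x'\|\le\frac{6S(x)}{d_\ell}+\frac{6}{40K}<\frac{9}{10K}.
\end{equation}
By \eqref{eq:neighbor}, $x_j\le K\|x'\|$. Thus $\|x\|^2<0.81(1+K^{-2})<1$, a
contradiction. Consequently $j>\ell$, so $\lambda\ge a_\ell$ and
$\eta(x)\le1-a_\ell\le s_\ell$.

Because $j>\ell$, the estimate \eqref{eq:mass} holds with
$(x_1,\dots,x_\ell)$ in place of $x'$. In particular,
$\sum_{i\le\ell}x_i^2<1/4$. Since $\deg P\le k$, we have
$P(a_{i+1})\le2^{kd_i}P(a_i)$. If $kd_\ell\le2\ell$, then
\[
  x_{i+1}\le2^{kd_i-2i-1}x_i\le x_i/2\qquad(\ell\le i<n).
\]
This would give $\|x\|^2<\frac14+\frac13x_\ell^2<1$. Hence $kd_\ell>2\ell$.
\end{proof}

\subsection{A cubic lower bound from the origin}

\begin{theorem}[Progressive lower bound]\label{thm:progressive}
Let $n\ge3$ and
\begin{equation}\label{eq:example}
  A=-\diag\bigl(2^{-1/i}\bigr)_{i=1}^n,\qquad
  b=-\frac1{768}\bigl(2^{1-i^2}\bigr)_{i=1}^n,\qquad x^0=0.
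\end{equation}
Every $(2,1/768)$-locked method with conic primal steps satisfies
\[
  N(\delta)>24\,\delta^{-3}\qquad\text{for all }\delta\in[3/n,1].
\]
\end{theorem}

\begin{proof}
This is the ladder with $s_i=1/i$ and $\zeta=1/768$. Here $d_i=1/(i(i+1))$, so the
first quotient in \eqref{eq:regular} equals $1/i$. The sequence
$u_i/d_i=2,\frac34,\frac3{64},\dots$ has Euclidean norm below $2.4=768/320$. Thus
the ladder is $1$-regular, with $K=8$.

Let $\delta'\in[\delta,1]$ and $\ell:=\lceil3/\delta'\rceil-1$. Then
\[
  \frac2{\delta'}\le\ell<\frac3{\delta'}\le n,\qquad
  \frac3{\delta'}\le\ell+1<\frac4{\delta'},\qquad
  \frac{d_\ell}{64}>\frac{(\delta')^2}{768}.
\]
Suppose that $x\in\Ccal_k$ is feasible and $S(x)\le(\delta')^2/768$. By
\eqref{eq:interior}, $\|x\|=1$. Lemma~\ref{lem:ladder} gives
\[
  \eta(x)\le\frac1\ell\le\frac{\delta'}2,\qquad
  k>2\ell^2(\ell+1)\ge\frac{24}{(\delta')^3}.
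\]
Both hypotheses of Lemma~\ref{lem:reduction} follow.
\end{proof}

\begin{remark}
Since $b_n\ne0$, the instance \eqref{eq:example} is in the easy case, where
projected gradient from the origin converges to the global minimizer \cite{BV}.
It is nevertheless exponentially close to the hard case.
\end{remark}

\subsection{Fixed tolerance and small dimension}

\begin{theorem}[Equally spaced ladders]\label{thm:uniform}
Let $0<\delta\le1$, $2\le n\le1+2\delta^{-2}$, and $s_i=(n-i)\delta^2/2$. A
$(2,1/768)$-locked method satisfies
\[
  N(\delta)>4(n-1)\delta^{-2}
\]
in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\zeta=\delta^2/768$, $x^0=0$, the primal steps are conic, and
$\delta_0=\delta$;
\item $\zeta=0$, $x^0=u/\|u\|$, the primal steps are DCA steps, and
$n\le1+\delta^{-1}$, the schedule being arbitrary.
\end{enumerate}
For $n=1+\lfloor2\delta^{-2}\rfloor$, case \textup{(a)} gives
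$N(\delta)>4\delta^{-4}$.
\end{theorem}

\begin{proof}
All spacings equal $\delta^2/2$, and $\|u\|/384<1/320$, so both ladders are
$1$-regular. In either case, an uncorrected iterate with
$S(x^k)\le\delta^2/768$ lies on the sphere. Since $\delta^2/768<d_{n-1}/64$,
Lemma~\ref{lem:ladder} with $\ell=n-1$ gives $k>4(n-1)\delta^{-2}$. This is
hypothesis (ii) of Lemma~\ref{lem:reduction}. Hypothesis (i) is vacuous in case
(a). In case (b) it follows from \eqref{eq:spread}, because $s_1\le\delta/2$.
\end{proof}

\section{Dependence on the Lock Threshold}

\subsection{DCA steps}

\begin{theorem}[General thresholds]\label{thm:omega}
Let $\omega\ge1$ and $\gamma>0$. There is $c=c(\omega,\gamma)>0$ such that, for
every sufficiently small $\delta$, some instance with $b=0$ and some starting
point force
\[
  N(\delta)\ge c\,\delta^{1-2\omega}
\]
for all $(\omega,\gamma)$-locked methods whose primal steps are DCA steps with
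arbitrary positive parameters.
\end{theorem}

\begin{proof}
Assume first that $\omega>1$. Put $\xi:=1/(\omega-1)$, so that
$\xi+1=\omega\xi$. Take the ladder $s_i=hi^{-\xi}$ with $\zeta=0$ and
$x^0=u/\|u\|$, where $h\in(0,1]$ and $n$ are chosen below. From
$d_i=h\xi\int_i^{i+1}t^{-\xi-1}\,dt$ we obtain, with $c_1:=\xi2^{-\xi-1}$,
\[
  c_1hi^{-\omega\xi}\le d_i\le\xi hi^{-\omega\xi},\qquad
  1\le\frac{d_{i-1}}{d_i}\le\Bigl(\frac{i}{i-1}\Bigr)^{\xi+1}\quad(i\ge2).
\]
For $R\ge1$ we have $(R-1)/(R+1)\le\frac12\ln R$. Hence the first quotient in
\eqref{eq:regular} is at most $(\xi+1)/(2(i-1))\le(\xi+1)/i$. The ladder is
therefore $(\xi+1)$-regular, and $K$ does not depend on $h$. Since $\omega>1$, we
can fix $h$ so small that
\begin{equation}\label{eq:h}
  \frac{c_1h}{8K}>\gamma(2^{\xi+1}h)^\omega.
\end{equation}

Define $\ell(\delta'):=\lceil(2h/\delta')^{1/\xi}\rceil$. Let $\delta<2h$ and
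$n=\ell(\delta)+1$. If $\delta'\ge2h$, then \eqref{eq:spread} gives
$\eta(x^k)\le\delta'/2$ for all $k$. If $\delta\le\delta'<2h$, then
$\ell=\ell(\delta')$ satisfies $\ell<n$ and
\[
  \frac{\delta'}{2^{\xi+1}h}\le\ell^{-\xi}\le\frac{\delta'}{2h}.
\]
By \eqref{eq:h}, $d_\ell/(8K)>\gamma(\delta')^\omega$. Thus, by
Lemma~\ref{lem:ladder}, $S(x^k)\le\gamma(\delta')^\omega$ implies
\[
  \eta(x^k)\le h\ell^{-\xi}\le\frac{\delta'}2,\qquad
  k>\frac{2\ell^{\xi+2}}{\xi h}
  \ge\frac2{\xi h}\Bigl(\frac{2h}{\delta'}\Bigr)^{2\omega-1}.
\]
Lemma~\ref{lem:reduction} completes this case.

Now let $\omega=1$. Put $t_0:=\min\{1,1/(2\gamma)\}$ and $h:=8\gamma\delta/t_0$,
and let $\delta$ be so small that $h\le1$. Take $A=-\diag(1-h,1)$, $b=0$, and the
unit vector $x^0$ in the direction $(t_0,1)^\top$. Then $x^k$ is the unit vector
in a direction $(t_k,1)^\top$, where $(1-h)t_k\le t_{k+1}\le t_k$, and
\[
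  S(x^k)=\frac{ht_k}{1+t_k^2},\qquad
  \eta(x^k)=t_kS(x^k)\le\frac{S(x^k)}{2\gamma}.
\]
The last inequality gives hypothesis (i). For $k\le1/(2h)$ we have
$t_k\ge t_0/2$, so $S(x^k)\ge ht_0/4=2\gamma\delta$. This gives hypothesis (ii)
with $N_0=1/(2h)$.
\end{proof}

\subsection{Krylov-optimal steps}

\begin{theorem}[Exact Krylov minimization]\label{thm:krylov}
For $\omega>1$, Theorem~\ref{thm:omega} remains true with Krylov-optimal steps in
place of DCA steps.
\end{theorem}

\begin{proof}[Proof outline]
Let $\xi=1/(2\omega-1)$. We take $A=-I+hH$, where $H$ is tridiagonal with diagonal
entries $2+i^{-\xi}$. A summation by parts bounds the residual after $k$ steps
below by a multiple of $hk^{-\omega\xi}$, while the deficit is $O(hk^{-\xi})$. For
small $h$, Lemma~\ref{lem:reduction} applies. Appendix~\ref{app:krylov} contains
the full proof.
\end{proof}

\section{Limits of Negative-Curvature Corrections}

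The quadratic threshold in \eqref{eq:constants} comes from the residual
hypothesis of \cite[Theorem~3.3]{N}. We now examine when that hypothesis is
needed. Throughout this section, $x\in\Ball$ and
\begin{equation}\label{eq:witness}
  \|v\|=1,\qquad v^\top Av+\lambda(x)\le-\kappa<0.
\end{equation}

\subsection{Blind corrections}

Call a correction rule \emph{blind} if its output $x^+\in\Ball$ is a deterministic
function of $x$, $v$, and the scalars $\kappa$, $q(x)$, $\lambda(x)$, $S(x)$,
$v^\top Av$, and $\|b\|$. The correction in \cite{N} uses only $x$, $v$, $\kappa$,
and $\bar L$, so it is blind.

\begin{proposition}[Optimality of the exponents for blind rules]\label{prop:blind}
Let $0<\kappa\le3/4$ and fix a blind rule. Each of the following occurs for some
two-dimensional instance and some $x,v$ satisfying \eqref{eq:witness}:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $S(x)=\kappa^2/4$ and $q(x^+)\ge q(x)$;
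\item $S(x)=0$ and $q(x)-q(x^+)\le8\kappa^3/27$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $t\in\{0,\kappa^2/4\}$ and $\epsilon=\pm1$, let
\[
  A=\begin{pmatrix}-\kappa&-\epsilon/2\\-\epsilon/2&0\end{pmatrix},\quad
  b=\epsilon\begin{pmatrix}t+1/2\\0\end{pmatrix},\quad
  x=\begin{pmatrix}0\\1\end{pmatrix},\quad
  v=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Then $\|A\|_2=(\kappa+\sqrt{\kappa^2+1})/2\le1$ and $\|b\|=t+1/2\le1$. For both
signs, $q(x)=\lambda(x)=0$, $S(x)=t$, and $v^\top Av=-\kappa$. The rule therefore
returns the same point $y$ for both signs. Choose $\epsilon$ so that
$s:=\epsilon y_1\ge0$. Feasibility gives $1-y_2\ge s^2/2$, and hence
\[
  q(y)=ts-\frac\kappa2s^2+\frac s2(1-y_2)\ge ts-\frac\kappa2s^2+\frac{s^3}4.
\]
For $t=\kappa^2/4$, the right-hand side is $s(s-\kappa)^2/4\ge0$. For $t=0$, its
minimum over $s\ge0$ is $-8\kappa^3/27$.
\end{proof}

Suppose that a threshold is chosen so that a blind rule strictly decreases $q$
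at every locked point, for every $v$ satisfying \eqref{eq:red}. By part (a) with
$\kappa=3\delta_m/4$, this threshold is below $9\delta_m^2/64$. The method is then
$(2,9/64)$-locked. By Theorems~\ref{thm:omega} and~\ref{thm:krylov}, it needs
$\Omega(\delta^{-3})$ DCA or Krylov-optimal steps in the worst case.

\subsection{The best possible correction}

The \emph{planar correction} is a minimizer of $q$ over
$\Ball\cap\operatorname{span}\{x,v\}$. It requires no further product with $A$,
since $Ax=g(x)-b$ is known and $v^\top Av$ is the Ritz value.

\begin{theorem}[Exact escape bound]\label{thm:planar}
Assume \eqref{eq:witness}. Let $\kappa':=\kappa$ if $\|x\|=1$, and let
$\kappa':=\kappa-S(x)$ otherwise. If $\kappa'>0$, the planar correction $y$
satisfies
\begin{equation}\label{eq:planar}
  q(x)-q(y)\ge\frac{(\kappa')^2}{2(\kappa'+\|b\|)}.
\end{equation}
For all prescribed values $\kappa\in(0,1]$ and $\|b\|\in[0,1]$, there is an
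instance with $\|x\|=1$ and $S(x)=0$ in which the right-hand side equals
$q(x)-q^\star$.
\end{theorem}

\begin{proof}
Let $V:=\operatorname{span}\{x,v\}$. By the global optimality conditions for the
TRS on $V$ \cite[Proposition~2.1]{CD}, there is $\mu\ge0$ such that $C:=A+\mu I$
satisfies
\[
  z^\top Cz\ge0,\quad z^\top(Cy+b)=0\quad(z\in V),\qquad\mu(1-\|y\|^2)=0.
\]
Taking $z=v$ gives $\mu\ge\lambda(x)+\kappa$. Put
$\varphi:=x^\top C(x-y)=x^\top Cx+b^\top x$ and $w:=\mu(1-\|x\|^2)\ge0$. Expansion
gives
\[
  2\bigl(q(x)-q(y)\bigr)=(x-y)^\top C(x-y)+w,\qquad
  \varphi+w=\mu+x^\top g(x).
\]
On the sphere, $x^\top g(x)\ge-\lambda(x)$. In the interior,
$x^\top g(x)\ge-S(x)$. In both cases, $\varphi+w\ge\kappa'$.

The Cauchy--Schwarz inequality for $C$ on $V$ yields
\[
  \varphi^2\le(x^\top Cx)\,(x-y)^\top C(x-y)
  \le(\varphi+\|b\|)\,(x-y)^\top C(x-y).
\]
Let $F(t):=t^2/(t+\|b\|)$ for $t>0$ and $F(t):=0$ for $t\le0$. This function is
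nondecreasing and $1$-Lipschitz. Therefore
\[
  2\bigl(q(x)-q(y)\bigr)\ge F(\varphi)+w\ge F(\varphi+w)\ge F(\kappa'),
\]
which proves \eqref{eq:planar}.

For sharpness, let $t\in[0,1]$, $A=\diag(-\kappa,t)$, $b=(0,-t)^\top$,
$x=(0,1)^\top$, and $v=(1,0)^\top$. Then $g(x)=0$, \eqref{eq:witness} holds, and
$q(x)=-t/2$. For every $z\in\Ball$,
\[
  q(z)\ge-\frac\kappa2+\frac{\kappa+t}2z_2^2-tz_2
  \ge-\frac\kappa2-\frac{t^2}{2(\kappa+t)}
  =q(x)-\frac{\kappa^2}{2(\kappa+t)}.
\]
Together with \eqref{eq:planar}, this gives equality.
\end{proof}

\begin{corollary}[CC-DCA with a relaxed lock]\label{cor:relaxed}
Let $\omega\ge1$ and $0<\gamma\le1/4$. Run CC-DCA with thresholds
$\tau_m=\gamma\delta_m^\omega$ and planar corrections. On $\mathcal E$, the outputs
satisfy \textup{(F2)}, and stage $m\ge1$ has at most $48/(\beta\delta_m)$
corrections and at most
\[
  \frac{8\Gamma}{\beta\gamma^2}\,\delta_m^{1-2\omega}+\frac{48}{\beta\delta_m}+1
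\]
DCA steps. For fixed parameters, $N(\delta_m)=O(\delta_m^{1-2\omega})$.
\end{corollary}

\begin{proof}
At a correction, $\kappa=3\delta_m/4$ and $S(x)\le\delta_m/4$, so
$\kappa'\ge\delta_m/2$. Since $\delta_m\le1$ and $\|b\|\le1$, the decrease in
\eqref{eq:planar} is at least $\delta_m^2/12$. Apply (F2) and (F3) with this value
of $\Delta_m$, and sum over the stages.
\end{proof}

\section{Dimension-Dependent Complexity}

We return to CC-DCA with its original threshold and correction.

\subsection{Nearly stationary values}

\begin{lemma}[Covering the nearly stationary values]\label{lem:values}
Suppose that $A$ has $\nu$ distinct negative eigenvalues. For every $t>0$, the set
$\{q(x):x\in\Ball,\ S(x)\le t\}$ is covered by $3(\nu+1)$ closed intervals of
length $8t$.
\end{lemma}

\begin{proof}
Consider a family of feasible points with $S\le t$ whose values are pairwise more
than $4t$ apart. It suffices to show that it has at most $3(\nu+1)$ members, since
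the values of a maximal family then serve as centers of the intervals.

The identity $q(x)-q(y)=\frac12(g(x)+g(y))^\top(x-y)$ and complementarity give
\[
  q(x)-q(y)=\frac{1-x^\top y}{2}\bigl(\lambda(y)-\lambda(x)\bigr)
  +\frac12\bigl(e(x)+e(y)\bigr)^\top(x-y).
\]
For members of the family, the last term has modulus at most $2t$. Since
$0\le(1-x^\top y)/2\le1$, the inequality $q(x)>q(y)+4t$ implies
$\lambda(y)>\lambda(x)+2t$.

Let $Z$ consist of $0$ and the moduli of the negative eigenvalues of $A$. At most
$\nu+1$ multipliers lie at distance less than $t$ from $Z$, and we discard those
members. We claim that each of the $\nu+1$ components of $(0,\infty)\setminus Z$
contains at most two of the remaining multipliers.

On such a component, define
\[
  R_\lambda:=(A+\lambda I)^{-1},\quad
  D(\lambda):=-\tfrac12b^\top R_\lambda b-\tfrac12\lambda,\quad
  f(\lambda):=2D'(\lambda)=\|R_\lambda b\|^2-1.
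\]
The function $f$ is convex there. Let $\sigma(\lambda)$ be the distance from
$-\lambda$ to the spectrum of $A$. A remaining member $x$, with multiplier
$\lambda$ and residual $e$, satisfies $\|x\|=1$, $\sigma(\lambda)\ge t$, and
$x=R_\lambda(e-b)$. Hence $\|R_\lambda b\|\ge1-t/\sigma(\lambda)\ge0$ and
\begin{equation}\label{eq:dual}
  |q(x)-D(\lambda)|=\tfrac12|e^\top R_\lambda e|\le\frac t2,\qquad
  f(\lambda)\ge-\frac{2t}{\sigma(\lambda)}.
\end{equation}

Suppose that one component contains three remaining multipliers
$\mu_1<\mu_2<\mu_3$. Their objective values decrease in this order, so
\eqref{eq:dual} gives
\begin{equation}\label{eq:integrals}
  \int_{\mu_1}^{\mu_2}f<-6t,\qquad\int_{\mu_2}^{\mu_3}f<-6t.
\end{equation}
Let $\sigma:=\sigma(\mu_2)$. The matrix $A+\lambda I$ is singular at one of
$\mu_2\pm\sigma$ and nonsingular on $[\mu_1,\mu_3]$. Thus one of the two intervals
in \eqref{eq:integrals} is shorter than $\sigma$. Assume that it is the first; the
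other case follows by reflecting $f$ about $\mu_2$. Then $f<-6t/\sigma$ somewhere
in $[\mu_1,\mu_2]$, whereas $f(\mu_2)\ge-2t/\sigma$. Convexity gives
$f'(\mu_2)\ge4t/\sigma^2$, and therefore
\[
  \int_{\mu_2}^{\mu_3}f
  \ge\int_0^{\mu_3-\mu_2}\Bigl(-\frac{2t}\sigma+\frac{4tz}{\sigma^2}\Bigr)dz
  \ge-\frac t2.
\]
This contradicts \eqref{eq:integrals} and proves the claim.
\end{proof}

\subsection{DCA and correction counts}

\begin{proposition}[Few negative eigenvalues]\label{prop:upper}
Suppose that $A$ has $\nu$ distinct negative eigenvalues. On $\mathcal E$, CC-DCA
takes at most $204(\nu+1)\Gamma/\tau_m$ far steps in stages $0,\dots,m$ together,
and
\[
  N_{E,m}\le3(\nu+1)\Bigl(\frac{8\tau_m}{\Delta_m}+1\Bigr)
  =O\bigl((\nu+1)\delta_m^{-1}\bigr).
\]
Consequently $N(\delta_m)=O((\nu+1)\delta_m^{-2})$, with a constant depending only
on $\rho_{\min}$ and $\beta$.
\end{proposition}

\begin{proof}
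Fix $t>0$ and consider the DCA steps whose endpoint satisfies $t/2<S(z)\le t$. By
(F1), such steps exist only if $t<4\Gamma$, and each lowers $q$ by more than
$t^2/(8\Gamma)$. No move increases $q$, so the values $q(z)$ of these steps are
pairwise more than $t^2/(8\Gamma)$ apart. By Lemma~\ref{lem:values}, their number
is at most
\[
  3(\nu+1)\Bigl(\frac{64\Gamma}t+1\Bigr)\le\frac{204(\nu+1)\Gamma}t.
\]
Every far step in stages $0,\dots,m$ has $S(z)>\tau_m$. Summing over
$t=2\tau_m,4\tau_m,\dots$ proves the first claim.

The corrections of stage $m$ start at points with $S\le\tau_m$ whose values are at
least $\Delta_m$ apart. Lemma~\ref{lem:values} with $t=\tau_m$ gives the second
claim. The last claim follows from (F3), \eqref{eq:constants}, and a geometric
sum.
\end{proof}

\subsection{Main results}

\begin{theorem}[Worst-case DCA work of CC-DCA]\label{thm:main}
Fix $\rho_{\min}>0$ and $\beta,p\in(0,1)$. Take the worst case over instances with
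$\|A\|_2\le1$ and $\|b\|\le1$ and over feasible starting points. In each statement
below, the upper bound holds with probability at least $1-p$, and the lower bound
holds for every Lanczos start.
\begin{enumerate}
\item Fix $\delta_0\in(0,1]$. In dimension $n\ge2$, the number of DCA steps of
CC-DCA through stage $m$ is
\[
  \Theta\bigl(\min\{n\delta_m^{-2},\delta_m^{-3}\}\bigr).
\]
\item In dimension $n\ge2$, a single stage with $\delta_0=\delta\le1$ takes
\[
  \Theta\bigl(\min\{n\delta^{-2},\delta^{-4}\}\bigr)
\]
DCA steps.
\item Fix $\delta_0\in(0,1]$, $\omega\ge1$, and $0<\gamma\le1/4$, and leave the
dimension unrestricted. With thresholds $\gamma\delta_m^\omega$ and planar
corrections, the number of DCA steps through stage $m$ is
$\Theta(\delta_m^{1-2\omega})$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in items 1 and 2 follow from (F2), (F3), and
Proposition~\ref{prop:upper}, since $\nu\le n$.

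For the lower bound in item 1, put $\delta=\delta_m$ and apply
Theorem~\ref{thm:uniform}(b) in dimension
$n'=\min\{n,1+\lfloor\delta^{-1}\rfloor\}$. For item 2, apply
Theorem~\ref{thm:uniform}(a) with $n'=\min\{n,1+\lfloor\delta^{-2}\rfloor\}$. Pad
$A$, $b$, and $x^0$ with zeros to dimension $n$. This changes neither
$\lammin(A)$ nor the residuals and multipliers of the uncorrected iterates. The
resulting bounds $4(n'-1)\delta^{-2}$ are at least
$2\min\{n\delta^{-2},\delta^{-3}\}$ and $2\min\{n\delta^{-2},\delta^{-4}\}$,
respectively.

Item 3 combines Corollary~\ref{cor:relaxed} and Theorem~\ref{thm:omega}.
\end{proof}

\section{Discussion and Conclusions}

The DCA bounds of \cite{N} have the correct order once the dimension reaches
order $\delta^{-1}$ in the progressive case, or $\delta^{-2}$ in a single stage.
Below those dimensions, they improve to order $n\delta^{-2}$. With the quadratic
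lock in place, the exponent three survives every change of schedule, positive DC
parameter, Lanczos budget, or correction, and it survives exact Krylov
minimization. A planar correction with a linear threshold lowers it to one. This
is the best exponent among the locked DCA methods considered here, although
other TRS solvers are faster \cite{HK,CD}.

The results are worst-case statements in exact arithmetic, and the ladders use
exponentially small spectral components. They do not predict behavior on typical
instances. We have not treated random primal starts or extrapolated steps.
Proposition~\ref{prop:upper} improves the known bound on the number of corrections
when $\nu$ is small, but we do not determine the exact order of that number.

\appendix
\section{Proof of the Lower Bound for Krylov-Optimal Steps}\label{app:krylov}

Let $\xi:=1/(2\omega-1)\in(0,1)$, so that $(\xi+1)/2=\omega\xi$. Let $H$ be the
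$n\times n$ tridiagonal matrix with diagonal entries $2+i^{-\xi}$ and off-diagonal
entries $-1$. Then $0\prec H\prec5I$. For $0<h\le1/5$, set
\[
  A:=-I+hH,\qquad b:=0,\qquad x^0:=(1,0,\dots,0)^\top.
\]
Thus $-I\prec A\prec0$.

\subsection{The iterates}

For $k\le n$, let $\mu_k$ be the smallest eigenvalue of the leading $k\times k$
block of $H$. By the Perron--Frobenius theorem, it is simple and has a positive
unit eigenvector $y=(y_1,\dots,y_k)$.

We claim that $x^{k-1}=\pm(y,0)$. This holds for $k=1$. If it holds up to some
$k<n$, then for each $i\le k$ the gradient $g(x^{i-1})$ has its last nonzero entry
in position $i+1$. The next search space therefore consists of the first $k+1$
coordinates. Since $A\prec0$, the minimizers over that space are the unit lowest
eigenvectors of the next block, which proves the claim. It follows that
$\lambda(x^{k-1})=1-h\mu_k$ and
\begin{equation}\label{eq:ritz}
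  S(x^{k-1})=hy_k,\qquad\eta(x^{k-1})\le h\mu_k\qquad(k<n).
\end{equation}
From $x^{n-1}$ onward, the iterates are global minimizers and have $\eta=0$.

\subsection{Deficit and residual estimates}

Restrict the Rayleigh quotient to the last $\lceil k/2\rceil$ of the first $k$
coordinates. The lowest eigenvalue of the second-difference matrix then gives
\begin{equation}\label{eq:mu}
  \mu_k\le(k/2)^{-\xi}+2-2\cos\frac{\pi}{\lceil k/2\rceil+1}
  \le2k^{-\xi}+\frac{4\pi^2}{k^2}\le42k^{-\xi}.
\end{equation}

With $y_0=y_{k+1}=0$, the eigenvalue equations read
\[
  y_{i-1}+y_{i+1}=(2+i^{-\xi}-\mu_k)y_i\qquad(1\le i\le k).
\]
Multiply the $i$th equation by $y_{i+1}-y_{i-1}$ and sum over $i$. The left-hand
side telescopes, and we obtain
\[
  y_k^2-y_1^2=\sum_{i<k}\bigl(i^{-\xi}-(i+1)^{-\xi}\bigr)y_iy_{i+1}
  \ge\xi k^{-\xi-1}\sum_{i<k}y_iy_{i+1}.
\]
For $k\ge2$, the test vector $(1,1,0,\dots,0)^\top/\sqrt2$ shows that
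\[
  2-2\sum_{i<k}y_iy_{i+1}\le\mu_k\le\frac{3+2^{-\xi}}2.
\]
Hence $\sum_{i<k}y_iy_{i+1}\ge(1-2^{-\xi})/4$, and
\begin{equation}\label{eq:last}
  y_k\ge c_2k^{-\omega\xi},\qquad c_2:=\tfrac12\sqrt{\xi(1-2^{-\xi})}.
\end{equation}
This also holds for $k=1$, where $y_1=1$.

\subsection{Choice of parameters}

Since $\omega>1$, we can fix $h\le1/5$ with $c_2h>\gamma(84h)^\omega$. Given
$\delta$, choose $n>(84h/\delta)^{2\omega-1}$. Suppose that $k<n$ and
$S(x^{k-1})\le\gamma(\delta')^\omega$. By \eqref{eq:ritz} and \eqref{eq:last},
$84hk^{-\xi}<\delta'$. With \eqref{eq:mu}, this yields
\[
  \eta(x^{k-1})<\frac{\delta'}2,\qquad
  k>\Bigl(\frac{84h}{\delta'}\Bigr)^{2\omega-1}.
\]
For $\delta'\ge\delta$, both inequalities also hold when $k\ge n$.
Lemma~\ref{lem:reduction} now gives $N(\delta)>(84h/\delta)^{2\omega-1}-1$, which
proves Theorem~\ref{thm:krylov}. \qed

\end{document}
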